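\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Primal}{\mathbb{Q}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\YC}{\mathcal{Y}}
\newcommand{\At}{\widetilde{A}}

\title{A Null Space Proof of the Robustness of Ellipsoidal Rounding Under Noisy Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Mizutani's robustness theorem for ellipsoidal rounding, an algorithm for nonnegative matrix factorization under noisy separability. The theorem says that the algorithm finds the basis columns if the noise has 2-norm below $\sigma(1-\mu)/4$, where $\sigma$ is the smallest singular value of the basis matrix and $\mu$ is the largest 2-norm of the weight vector of a nonbasis column. Our proof replaces the perturbation analysis of the factorization by one inequality on the null space of the reduced data matrix, and the optimality conditions for the ellipsoid by the arithmetic-geometric mean inequality. It yields the constant $1/(2\sqrt2)$ in place of $1/4$. One further lemma raises the constant to $1/2$, which is best possible.
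\end{abstract}

\section{Introduction}

This paper gives a simple proof that the ellipsoidal rounding (ER) algorithm of Mizutani \cite{Miz14} is robust to noise. Nonnegative matrix factorization (NMF) is NP-hard in general \cite{Vav09}, but Arora et al.\ \cite{Aro12} showed that it can be solved efficiently under a condition going back to Donoho and Stodden \cite{Don03}. A $d$-by-$m$ matrix $A$ is {\it separable} if
\begin{equation} \label{Eq: separable}
 A = F(I,K)\Pi, \qquad F \in \Real_+^{d\times r}, \quad K \in \Real_+^{r\times \ell},
\end{equation}
where $\ell=m-r$ and $\Pi$ is a permutation matrix. Thus the columns of the {\it basis matrix} $F$ occur among those of $A$. We call the $r$ positions that $\Pi$ assigns to them the {\it basis indices}. The task is to recover these indices from $r$ and a noisy observation $\At=A+N$.

ER projects the columns of $\At$ to $\Real^r$ by a singular value decomposition (SVD). It then computes their origin-centered minimum-volume enclosing ellipsoid (MVEE) and reports the columns on its boundary. The main theorem of \cite{Miz14} gives an explicit noise level below which this procedure succeeds.

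We prove that theorem, under the same assumptions and for a larger noise level, as Theorem \ref{Theo: robustness}. The proof consists of Proposition \ref{Prop: MVEE} and Lemma \ref{Lemm: null space}. It needs only basic properties of the SVD and the arithmetic-geometric mean (AM-GM) inequality.

Section \ref{Sec: outline} fixes the setting and compares our argument with earlier work. Section \ref{Sec: MVEE} determines the ellipsoid, and Section \ref{Sec: analysis} completes the proof. Section \ref{Sec: constant}, which is not needed for that proof, finds the best constant. Section \ref{Sec: concluding} concludes.

\subsection{Notation and Symbols}

The symbol $\|\cdot\|_2$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_1$ for the 1-norm of a vector. Singular values $\sigma_i(\cdot)$ are in nonincreasing order. The $i$th columns of $K$, $P$ and $B$ are $k_i$, $p_i$ and $b_i$, and $\At(\IC)$ is formed by the columns of $\At$ indexed by $\IC$. We write $(\cdot\,,\cdot)$ and $(\cdot\,;\cdot)$ for horizontal and vertical concatenation, $e_i$ for the $i$th coordinate vector, and $e$ for the all-ones vector. Finally, $L\succ0$ means that $L$ is symmetric positive definite.

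\section{Outline of the Proof and Comparison with the Existing Proof}
\label{Sec: outline}

\subsection{Preliminaries}

We work throughout under the assumption of \cite{Miz14}.

\begin{assump} \label{Assump}
 In (\ref{Eq: separable}), each column of $K$ has 1-norm one, and $\operatorname{rank}(F)=r$.
\end{assump}

It follows that $\operatorname{rank}(A)=r$. Put
\[
 \sigma=\sigma_r(F)>0, \qquad \mu=\max_{i=1,\ldots,\ell}\|k_i\|_2\le1, \qquad n=\|N\|_2,
\]
with $\mu=0$ if $\ell=0$. The statement to be proved, Theorem 2 of \cite{Miz14}, is the following.
\begin{quote}
 Let $\epsilon=\sigma(1-\mu)/4$. If $n<\epsilon$, then the output $\IC$ of ER on $(\At,r)$ satisfies $\|\At(\IC)-F\|_2<\epsilon$.
\end{quote}
Here the columns of $\At(\IC)$ are ordered to match those of $F$. Permuting the columns of the input only relabels the output of ER. We therefore take $\Pi=I$, so that the basis indices are $1,\ldots,r$.

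\subsection{Outline of the Proof}

Write the projected data as $P=(G,B)$, where $G$ is $r$-by-$r$. As observed in \cite{Miz14}, ER succeeds if
\begin{equation} \label{Eq: goal}
 G \text{ is nonsingular} \quad\text{and}\quad \|G^{-1}b_i\|_2<1 \ \text{ for } i=1,\ldots,\ell.
\end{equation}
Our starting point is that both conditions concern linear relations among the columns of $P$. If either fails, there is a nontrivial relation $Gx+By=0$ with $\|y\|_1\le\|x\|_2$. Every relation among the columns of $P$ holds approximately among those of $A$. Separability, however, keeps $A$ far from satisfying any relation of this shape.

\subsection{Related Work}

The formula for the ellipsoid in Proposition \ref{Prop: MVEE} is known. Mizutani \cite{Miz14} derived it from the Karush-Kuhn-Tucker (KKT) conditions, and Gillis and Vavasis \cite{Gil15} derived it for noiseless data by duality. The change of variable and the use of AM-GM in our proof are standard, and both occur in the noise analysis of \cite{Gil15}. That paper and \cite{Miz16} study a different algorithm, in which the ellipsoid serves as a preconditioner. We know of no proof of the robustness theorem for ER other than Mizutani's.

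The estimate (\ref{Eq: 2n}) for the truncated SVD is also standard; see Lemma 2-a of \cite{Miz14}, and Luo, Han and Zhang \cite{Luo21} for refinements. Lemma \ref{Lemm: null space} has the form of a null space property, a notion from compressed sensing \cite{Coh09}. The angle bound in Section \ref{Sec: constant} belongs to the perturbation theory of Davis \cite{Dav63} and Davis and Kahan \cite{Dav70}. Everything we use from these sources is proved below.

\subsection{Comparison with the Existing Proof}

The proof in \cite{Miz14} reaches (\ref{Eq: goal}) by carrying the factorization through the SVD. It introduces a modified noise matrix, a perturbed basis matrix and a residual matrix in order to exhibit $P$ as a noisy separable matrix. It bounds the residual columns, and applies Weyl's perturbation theorem to bound $\sigma_r(G)$ from below. It then combines these estimates into
\[
 \|G^{-1}b_i\|_2\le\mu+\frac{2n(1+\mu)}{\sigma-2n}.
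\]
The later analysis \cite{Miz16} starts from the same decomposition.

In our proof, $P$ is never factored, and neither a residual nor a singular value of $G$ is estimated. Separability is applied only to the noiseless matrix $A$, where it is exact, and the single chain (\ref{Eq: chain}) gives both parts of (\ref{Eq: goal}). This is the new step. We also need no Lagrange multipliers, and the existence and uniqueness of the ellipsoid come out of the argument.

\section{Formulation and Solution of the MVEE Problem}
\label{Sec: MVEE}

For $P\in\Real^{r\times m}$, the origin-centered MVEE of $\pm p_1,\ldots,\pm p_m$ is $\{x: x^\top Lx\le1\}$, where $L$ solves
\[
 \Primal(P):\quad \text{maximize } \det L \quad\text{subject to}\quad L\succ0,\quad p_i^\top Lp_i\le1 \ \ (i=1,\ldots,m).
\]
An index $i$ is {\it active} if its constraint holds with equality at the optimal solution.

\begin{prop} \label{Prop: MVEE}
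 Let $P=(G,B)$ with $G$ nonsingular, and suppose that $\|G^{-1}p_i\|_2\le1$ for all $i$. Then $L^*=(GG^\top)^{-1}$ is the unique optimal solution of $\Primal(P)$, and $i$ is active if and only if $\|G^{-1}p_i\|_2=1$.
\end{prop}

\begin{proof}
 We have $p_i^\top L^*p_i=\|G^{-1}p_i\|_2^2$. Hence $L^*$ is feasible, and the second claim follows from the first. For any feasible $L$, the matrix $X=G^\top LG\succ0$ has diagonal entries at most one. By AM-GM for its eigenvalues,
 \[
  \frac{\det L}{\det L^*}=\det X\le\Bigl(\frac{\operatorname{tr}X}{r}\Bigr)^r\le1.
 \]
 Equality throughout forces every eigenvalue to be one, that is, $X=I$ and $L=L^*$.
\end{proof}

\section{Description and Analysis of the Algorithm}
\label{Sec: analysis}

Algorithm \ref{Alg: ER} states ER. Its matrix $P$ is the reduced matrix of \cite{Miz14}. The analysis holds for any choice of SVD.

\begin{algorithm}[h]
 \caption{Ellipsoidal Rounding \cite{Miz14}}
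 \label{Alg: ER}
 \textbf{Input:} $\At\in\Real^{d\times m}$ and $r$. \\
 \textbf{Output:} $\IC$.
 \begin{enumerate}
  \item[\textbf{1:}] Compute an SVD $\At=U\Sigma V^\top$. Set $P=U_r^\top\At$, where $U_r$ consists of the first $r$ columns of $U$.
  \item[\textbf{2:}] Return the set $\IC$ of active indices of $\Primal(P)$.
 \end{enumerate}
\end{algorithm}

\subsection{Null Space of the Reduced Matrix}

The product $U_rP$ is the SVD of $\At$ truncated after $r$ terms. It satisfies
\begin{equation} \label{Eq: 2n}
 \|\At-U_rP\|_2\le n, \quad\text{and hence}\quad \|A-U_rP\|_2\le2n.
\end{equation}
Indeed, the first norm is zero if $r=\min\{d,m\}$, and is $\sigma_{r+1}(\At)$ otherwise. In the latter case, since $A$ has rank $r$, the span of the first $r+1$ columns of $V$ contains a unit vector $v$ with $Av=0$. Then $\sigma_{r+1}(\At)\le\|\At v\|_2=\|Nv\|_2\le n$.

\begin{lemm} \label{Lemm: null space}
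 Suppose that $2\sqrt2\,n<\sigma(1-\mu)$. If $z=(x;y)\in\Real^r\times\Real^\ell$ is nonzero and $Pz=0$, then $\|x\|_2<\|y\|_1$.
\end{lemm}

\begin{proof}
 Suppose that $\|y\|_1\le\|x\|_2$. Then $x\ne0$, and we scale $z$ so that $\|x\|_2=1$. Now $\|Ky\|_2\le\mu\|y\|_1\le\mu$ and $\|z\|_2\le\sqrt2$. Since $Az=F(x+Ky)$ and $Pz=0$, (\ref{Eq: 2n}) gives
 \begin{equation} \label{Eq: chain}
  \sigma(1-\mu)\le\|Az\|_2=\|(A-U_rP)z\|_2\le2n\|z\|_2\le2\sqrt2\,n,
 \end{equation}
 a contradiction.
\end{proof}

\subsection{Robustness for a Noisy Separable Matrix}

\begin{theo} \label{Theo: robustness}
 Let $\At=A+N$, where $A$ is separable and satisfies Assumption \ref{Assump}. If
 \[
  \|N\|_2<\frac{\sigma(1-\mu)}{2\sqrt2},
 \]
 then the output $\IC$ of Algorithm \ref{Alg: ER} on $(\At,r)$ is exactly the set of basis indices, and $\|\At(\IC)-F\|_2\le\|N\|_2$. In particular, for $\epsilon=\sigma(1-\mu)/4$, the bound $\|N\|_2<\epsilon$ implies $\|\At(\IC)-F\|_2<\epsilon$.
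\end{theo}

\begin{proof}
 Write $P=(G,B)$. Lemma \ref{Lemm: null space} with $y=0$ shows that $G$ is nonsingular. With $z=(G^{-1}b_i;-e_i)$, it shows that $\|G^{-1}b_i\|_2<1$. As $G^{-1}p_j=e_j$ for $j\le r$, Proposition \ref{Prop: MVEE} gives $\IC=\{1,\ldots,r\}$. Thus $\At(\IC)-F$ is a submatrix of $N$, and its 2-norm is at most $\|N\|_2$.
\end{proof}

This completes the proof of Mizutani's theorem.

\begin{remark}
 The noiseless result, Theorem 1 of \cite{Miz14}, also allows $\mu=1$. It follows directly from Proposition \ref{Prop: MVEE}. If $N=0$, then $P=G(I,K)$ has rank $r$, so $G$ is nonsingular. Each column of $(I,K)$ has 2-norm at most one, with equality only for a coordinate vector. Hence ER returns precisely the positions in $A$ of the columns of $F$, including repeated copies if there are any.
\end{remark}

\section{The Best Constant in the Noise Level}
\label{Sec: constant}

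The noise enters (\ref{Eq: chain}) only through the bound $\|Az\|_2\le2n\|z\|_2$ on the null space of $P$. This bound can be improved when $2n<\sigma$, because the column spaces of $A$ and $U_r$ are then at an angle of less than $\pi/4$. The angle bound is a form of a known fact \cite{Dav63,Dav70}; we include a direct proof.

\begin{lemm} \label{Lemm: angle}
 If $2n<\sigma$ and $Pz=0$, then $\|Az\|_2\le\sqrt2\,n\|z\|_2$.
\end{lemm}

\begin{proof}
 Let $\XC$ be the column space of $F$ and $\YC$ the null space of $U_r^\top$. Let $R$ and $S$ be the orthogonal projections of $\Real^d$ onto $\XC$ and $\YC$. The quadratic form $q(v)=\|\At^\top v\|_2^2-n^2\|v\|_2^2$ has the following properties.
 \begin{itemize}
  \item It is positive on $\XC\setminus\{0\}$, where $\|A^\top v\|_2\ge\|F^\top v\|_2\ge\sigma\|v\|_2>2n\|v\|_2$.
  \item It is nonpositive on $\XC^\perp$, where $\At^\top v=N^\top v$.
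  \item It is nonpositive on $\YC$ by (\ref{Eq: 2n}), since there $\At^\top v=(\At-U_rP)^\top v$.
  \item It satisfies $q(v+w)=q(v)+q(w)$ for $v\in\YC$ and $w\in\YC^\perp$, since $\YC$ is invariant under $\At\At^\top$.
 \end{itemize}
 We claim that $\lambda=\|SR\|_2^2$, the largest eigenvalue of $SRS$, is less than $1/2$. We may assume $\lambda>0$. A corresponding eigenvector $v$ then lies in $\YC$, and $Rv=\lambda v+w\neq0$ for some $w\in\YC^\perp$. Since $v-Rv=(1-\lambda)v-w$ lies in $\XC^\perp$,
 \[
  0<q(Rv)-q(v-Rv)=(2\lambda-1)\,q(v).
 \]
 As $q(v)\le0$, the claim follows.

 Consequently, every $a\in\XC$ satisfies $\|U_r^\top a\|_2^2=\|a\|_2^2-\|SRa\|_2^2\ge\frac12\|a\|_2^2$. Take $a=Az$. Since $Pz=0$, we have $\|U_r^\top Az\|_2=\|U_r^\top Nz\|_2\le n\|z\|_2$, which proves the lemma.
\end{proof}

\begin{theo} \label{Theo: sharp}
 The conclusion of Theorem \ref{Theo: robustness} holds whenever $\|N\|_2<\sigma(1-\mu)/2$. For each $c>1/2$, there is an instance satisfying Assumption \ref{Assump}, with $\At$ nonnegative and $\|N\|_2<c\,\sigma(1-\mu)$, on which Algorithm \ref{Alg: ER} misses a basis index.
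\end{theo}

\begin{proof}
 If $2n<\sigma(1-\mu)$, then Lemma \ref{Lemm: angle} applies and replaces (\ref{Eq: chain}) by
 \[
  \sigma(1-\mu)\le\|Az\|_2\le\sqrt2\,n\|z\|_2\le2n.
 \]
 This is again a contradiction, and the rest of the proof is unchanged.

 For the second claim, let $r\ge5$, $d=m=r+1$, $F=(I;0)$ and $K=e/r$. Then $\sigma=1$ and $\mu=1/\sqrt r<1/2$. Take
 \[
  \At=\operatorname{diag}\bigl(\tfrac12-\mu,\tfrac12,\ldots,\tfrac12\bigr).
 \]
 The diagonal part of $N=\At-A$ has 2-norm $\frac12+\mu$, and the off-diagonal part has 2-norm $\mu$. Hence $\|N\|_2\le\frac12+2\mu<c(1-\mu)$ for large $r$. The columns of $U_r$ are orthogonal to $e_1$, so $p_1=0$ and the basis index $1$ is not active.
\end{proof}

In this example, a noise direction displaces a signal direction in the SVD. Theorem 3 of \cite{Luo21} uses the same device for another purpose.

\section{Concluding Remarks}
\label{Sec: concluding}

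We derived the robustness of ER from one inequality on the null space of the reduced matrix, and showed that $1/2$ is the largest universal constant for which the basis indices are recovered. The recovery proofs use neither nonnegativity nor the normalization of $K$. They apply to any real matrix $F(I,K)\Pi$ with $\sigma>0$ and $\mu<1$. The example in Theorem \ref{Theo: sharp} has $\mu\to0$, and we have not determined the exact noise threshold for fixed $r$ and $\mu$.

\begin{thebibliography}{10}

\bibitem{Aro12}
S.~Arora, R.~Ge, R.~Kannan, and A.~Moitra.
Computing a nonnegative matrix factorization -- provably.
In {\it Proceedings of the 44th Symposium on Theory of Computing}, 2012.

\bibitem{Coh09}
A.~Cohen, W.~Dahmen, and R.~DeVore.
Compressed sensing and best $k$-term approximation.
{\it Journal of the American Mathematical Society}, 22:211--231, 2009.

\bibitem{Dav63}
C.~Davis.
The rotation of eigenvectors by a perturbation.
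{\it Journal of Mathematical Analysis and Applications}, 6:159--173, 1963.

\bibitem{Dav70}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation. III.
{\it SIAM Journal on Numerical Analysis}, 7:1--46, 1970.

\bibitem{Don03}
D.~Donoho and V.~Stodden.
When does non-negative matrix factorization give a correct decomposition into parts?
In {\it Advances in Neural Information Processing Systems 16}, 2003.

\bibitem{Gil15}
N.~Gillis and S.~A. Vavasis.
Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization.
{\it SIAM Journal on Optimization}, 25(1):677--698, 2015. arXiv:1310.2273.

\bibitem{Luo21}
Y.~Luo, R.~Han, and A.~R. Zhang.
A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound.
arXiv:2008.01312, 2020.

\bibitem{Miz14}
T.~Mizutani.
Ellipsoidal rounding for nonnegative matrix factorization under noisy separability.
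{\it Journal of Machine Learning Research}, 15:1011--1039, 2014.
Statement numbers refer to arXiv:1309.5701.

\bibitem{Miz16}
T.~Mizutani.
Robustness analysis of preconditioned successive projection algorithm for general form of separable NMF problem.
arXiv:1506.08387, 2015.

\bibitem{Vav09}
S.~A. Vavasis.
On the complexity of nonnegative matrix factorization.
{\it SIAM Journal on Optimization}, 20(3):1364--1377, 2009.

\end{thebibliography}

\end{document}
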